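\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\IVC}{\mathsf{IVC}}
\newcommand{\SNARG}{\mathsf{SNARG}}
\newcommand{\BARG}{\mathsf{BARG}}
\newcommand{\LWE}{\mathsf{LWE}}
\newcommand{\HT}{\mathsf{HT}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Hash}{\mathsf{Hash}}
\newcommand{\Update}{\mathsf{Update}}
\newcommand{\Extract}{\mathsf{Extract}}
\newcommand{\Merge}{\mathsf{Merge}}
\newcommand{\crs}{\mathsf{crs}}
\newcommand{\td}{\mathsf{td}}
\newcommand{\hk}{\mathsf{hk}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cinit}{C_{\mathrm{init}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tm}{time}
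\DeclareMathOperator{\qu}{queries}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\child}{child}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A Simple Proof that Robust Oracle-Aided Computation\\
is Incrementally Verifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In incrementally verifiable computation ($\IVC$), a running computation
carries a short proof of correctness that is refreshed at every step.
Goldwasser and Kalai recently achieved this for computations that consult
an arbitrary oracle. Their guarantee covers $\eps$-robust claims, which can
be falsely supported only by getting an $\eps$-fraction of the oracle
answers wrong. Under sub-exponential hardness of $\LWE$, they give privately
verifiable $\IVC$ and succinct non-interactive arguments ($\SNARG$s) for
non-deterministic time-$T$, space-$S$ machines, with proofs of length
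$\poly(\lambda,S,\log T,1/\eps)$ and $O(\lambda/\eps)$ oracle queries by the
verifier.

We give a simpler proof of this theorem, under the same assumption and with
all of its guarantees. One construction yields both schemes. The prover
merges batch arguments along a binary tree, and the verifier follows a
hidden random path from the root to a single step. Soundness follows by
applying the triangle inequality once at each level of the tree.
\end{abstract}

\section{Introduction}\label{sec:intro}

An $\IVC$ scheme~\cite{Val08} lets a long computation be checked at any
moment, using a short proof that the prover keeps up to date as it runs.
Many computations that one would like to check in this way, notably those
of AI systems, draw on outside sources such as databases or human experts.
These sources are modeled as an oracle, which the verifier should consult
far less often than the computation did.

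For general computations this is impossible~\cite{BCG24}, because the
outcome may hinge on one answer that the verifier never examines. Chen,
Kalai, and Xi~\cite{CKX26} therefore considered \emph{robust} computations,
and gave interactive protocols for them. Goldwasser and Kalai~\cite{GK26}
then obtained non-interactive and incremental verification of robust
bounded-space computations.

The reason to expect such a result is that a few random checks will catch
an execution with many wrong answers. The difficulty is that a short proof
does not determine an execution. The analysis of~\cite{GK26} overcomes this
by extracting isolated steps and relating them to one another through
sequences of hybrids. Their $\IVC$ scheme also nests one incremental proof
system inside another. This raises the following question.
\begin{quote}
\emph{Can random checks of the oracle answers be proved sound without ever
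comparing two extracted steps?}
\end{quote}
We show that they can, and that both the construction and its analysis
become considerably shorter as a result.

\subsection{Our Result in More Detail}

Let $\lambda$ be the security parameter and $n$ the input length. A
purported execution is one that obeys the transition rules but may invent
its oracle answers. A false claim is $\eps$-robust if, in each purported
execution supporting it, at least an $\eps$-fraction of the answers are
wrong. We reprove the main theorem of~\cite{GK26}.

\begin{theorem}[{\cite[Theorem 1]{GK26}}, informal]\label{thm:informal}
Assume that $\LWE$ is sub-exponentially hard, even with access to the
oracle. Every non-deterministic oracle-aided machine with time $T$ and space
$S$ has a privately verifiable $\IVC$ scheme and a privately verifiable
$\SNARG$. Both are adaptively complete, and adaptively sound for
$\eps$-robust claims. Moreover:
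\begin{itemize}
\item Keys and proofs have length $\poly(\lambda,S,\log T,1/\eps)$.
\item Verification uses $O(\lambda/\eps)$ oracle queries, and setup uses
none.
\item Verification and each update take time
$n\cdot\poly(\lambda,S,\log T,1/\eps)$.
\item An update needs neither the private key nor the execution history.
\end{itemize}
\end{theorem}

The formal statements are Theorem~\ref{thm:ivc} and
Corollary~\ref{cor:snarg}. Neither requires the number of oracle calls to be
fixed in advance. We import only two primitives, Merkle hashing and rate-1
batch arguments~\cite{PP22,DGKV22}, both developed for oracle-free
computation. We do not revisit the other results of~\cite{GK26}, which
concern signed oracles and the impossibility of public verification.

\subsection{Related Work}

\paragraph{The proof of Goldwasser and Kalai.}
The $\SNARG$ of~\cite{GK26} hashes the execution together with a table of
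its oracle calls. One hybrid argument, using two extraction trapdoors,
matches neighboring steps, and another matches steps with table entries.
Their $\IVC$ scheme is a separate construction. It has an inner $\IVC$ for
the stretches between oracle calls, with its own soundness proof, and an
outer updatable batch argument~\cite{AO26} with one record per call. It also
has a separate set of keys for each power-of-two range of the number of
calls. Our proof needs none of these hybrid sequences, and no table, inner
scheme, or ranges.

We do keep two of their ideas. One is to count unavoidable wrong answers by
a shortest path in the configuration graph, which the reduction computes by
brute force. The other is to analyze repeated checks by multiplying by the
indicator that the earlier checks passed. What we add is to measure distance
between \emph{both} ends of a claimed segment, to divide it by a suitable
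weight, and to share out the indices of a batch argument in proportion to
that weight.

\paragraph{Incrementally verifiable computation.}
Merging proofs along a binary tree is due to Valiant~\cite{Val08}. Paneth
and Pass~\cite{PP22} and Devadas, Goyal, Kalai, and
Vaikuntanathan~\cite{DGKV22} obtained $\IVC$ for deterministic computations
by recursively composing rate-1 batch arguments, and our tree follows their
approach. Datta et al.~\cite{DJJKMS25} treat non-deterministic computations
under sub-exponential assumptions, with proofs polynomial in the length of a
configuration. Reductions that run in time exponential in the space bound
appear in~\cite{BKKSW18,KVZ21}. We claim no novelty for the oracle-free case
of our scheme.

\paragraph{Bisection.}
Splitting a reachability claim at a midpoint goes back to
Savitch~\cite{Sav70}. In debate protocols~\cite{ICA18}, a competing prover
can point to the faulty part of a claim. Here that choice is made at random.

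\subsection{Paper Organization}

Section~\ref{sec:overview} explains the idea. Sections~\ref{sec:prelims}
and~\ref{sec:model} state the primitives and the model.
Section~\ref{sec:ivc} constructs and analyzes the $\IVC$ scheme, and
Section~\ref{sec:snarg} derives the $\SNARG$.

\section{Technical Overview}\label{sec:overview}

\paragraph{A bisection game.}
Allow a move from any configuration to any other. Charge $0$ for a correct
step, $1$ for a step with a wrong oracle answer, and $T$ for an illegal
move. Let $d(A,B)$ be the least total charge of getting from $A$ to $B$.

Suppose a prover claims that $A$ leads to $B$. It names a midpoint $D$, the
verifier picks one of $(A,D)$ and $(D,B)$ at random, and they continue until
one move remains. Since $d(A,D)+d(D,B)\ge d(A,B)$, the distance per unit of
length does not decrease in expectation, whatever midpoints are named. So if
the initial distance is large, the last move has a large expected charge.

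This game is interactive, and it is not yet sound: the prover can put the
whole charge on one illegal move, which is rarely reached. Batch arguments
solve both problems. A certificate for $(A,B)$ consists of $D$, in the
clear, and a batch argument that both halves have certificates. The
verifier's choice of a half is the hidden extraction index. The two
distances can be computed without the corresponding trapdoor, so they are
essentially independent of that choice. Moreover, extraction from a valid
certificate almost never fails, so illegal moves are reached too rarely to
affect the expectation. The charge must therefore come from wrong answers,
which the verifier detects with one query.

\paragraph{Sampling oracle calls.}
Oracle calls may be a tiny fraction of all steps, so a uniformly random step
is useless. We give an ordinary step weight $1$ and an oracle step weight
$T+1$, and aim to pick each half in proportion to its weight. The weights
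are unknown at setup. We therefore hide a uniform index among
$k=O(\log T)$ possibilities, and let the claim itself determine how many
indices point to each half. Rounding costs a factor $1-1/k$ per level, and
at most a factor of two overall.

\paragraph{Making the proof incremental.}
The tree is the usual binary tree over time steps. The prover stores one
certificate per level, and after each step recomputes the path from the
newest leaf to the root. Since the batch argument has rate~1, certificates
remain short after $\log T$ levels.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We write $[k]=\{1,\ldots,k\}$, and logarithms are to base two. An oracle
$\cO$ is fixed throughout, independently of all keys. The primitives below
have their own security parameter $\kappa$. A problem or primitive is
\emph{sub-exponentially hard (or secure) given $\cO$} if there is a constant
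$\eta\in(0,1]$ such that, for all large $\kappa$, every circuit of size at
most $2^{\kappa^\eta}$ with $\cO$-gates has advantage at most
\[
\delta=2^{-\kappa^\eta}.
\]
In this section, an \emph{adversary} is such a circuit.

\subsection{Hash Families with Local Opening}

A hash family with local opening has a polynomial-time key generator
$\hk\gets\HT.\Gen(1^\kappa)$. For $x\in\{0,1\}^N$ with $N\le2^\kappa$, one
can deterministically compute a value $v=\Hash(\hk,x)$, and an opening of
any bit of $x$, in time $N\cdot\poly(\kappa)$. Values and openings have
length $\poly(\kappa)$. An opening is checked against $v$ in time
$\poly(\kappa)$, and honest openings always pass.

The family is \emph{binding} if an adversary given $\hk$ opens one position
of one value to both $0$ and $1$ with probability at most $\delta$. In
particular, it finds distinct strings of equal length and equal hash with
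probability at most $\delta$.

\subsection{Rate-1 Somewhere Extractable Batch Arguments}

A \emph{batch statement} is a tuple $\Sigma=(U,z,k,\tau)$, where $U$ is a
deterministic Turing machine, $z$ is a string, $k$ is written in unary, and
$\tau$ is written in binary. For $i\in[k]$, a string $w$ is a \emph{witness
for $(\Sigma,i)$} if $U(z,i,w)$ accepts within $\tau$ steps. Witnesses have
length $m$, and $m,\tau,|\Sigma|\le2^\kappa$.

\paragraph{Syntax.}
A batch argument consists of four algorithms, each running in time
polynomial in the length of its input. Only the first is randomized.
\begin{align*}
\BARG.\Gen(1^\kappa,1^m,1^k,i)&\to(\crs,\td), &
\BARG.\cP(\crs,\Sigma,1^\tau,w_1,\ldots,w_k)&\to\Pi,\\
\BARG.\cV(\crs,\Sigma,\Pi)&\to0/1, &
\BARG.\Extract(\td,\Sigma,\Pi)&\to w.
\end{align*}
Note that the keys do not depend on the statement,\footnote{Some
formulations also give $\BARG.\Gen$ the length of the statement in binary.
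In our application this length is known at setup, so either form will do.}
and that the verifier receives $\tau$ only in binary.

\begin{definition}\label{def:barg}
These algorithms form a \emph{rate-1 somewhere extractable batch argument}
if they satisfy the following. The last two properties are required for
$m,k,\tau$ bounded by any fixed polynomial in $\kappa$.
\begin{description}
\item[Completeness.] If $w_j$ is a witness for $(\Sigma,j)$ for all
$j\in[k]$, then the honest proof is accepted with probability one, for every
index $i$ used in setup.
\item[Rate 1.] Proofs have length at most $(1+c/\kappa)m+\poly(\kappa)$, for
a fixed constant $c$ and a fixed polynomial.
\item[Index hiding.] For all $i,j\in[k]$, an adversary distinguishes a
$\crs$ generated for $i$ from one generated for $j$ with advantage at most
$\delta$.
\item[Somewhere argument of knowledge.] Let $(\crs,\td)$ be generated for
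$i$, and let an adversary given $\crs$ output $(\Sigma,\Pi)$. With
probability at most $\delta$, the proof is accepted and
$\BARG.\Extract(\td,\Sigma,\Pi)$ is not a witness for $(\Sigma,i)$.
\end{description}
\end{definition}

\begin{theorem}[\cite{Mer87,PP22}; see also \cite{DGKV22}]\label{thm:tools}
If $\LWE$ is sub-exponentially hard given $\cO$, then there exist a binding
hash family with local opening and a rate-1 somewhere extractable batch
argument, both sub-exponentially secure given $\cO$.
\end{theorem}

These results are usually stated for polynomial-size adversaries without an
oracle. Their reductions use the adversary as a black box, with polynomial
overhead, and so give the form above. The primitives of~\cite{GK26} are
instantiated in the same way, under the same assumption.

\section{Oracle-Aided Turing Machines}\label{sec:model}

We use the model and definitions of~\cite{GK26}. Let $M$ be a possibly
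non-deterministic oracle machine that, on $n$-bit inputs, runs in time
$T\ge\max\{n,S,2\}$ and space $S$. The space includes the query and answer
tapes and excludes the read-only input. An oracle call takes one step.
Halted executions are padded to $T$ steps, and we may assume that the input
head stays within $[n]$.

A \emph{configuration} $C$ records the state, the head positions, and all
tapes other than the input. It also has counters
$\tm(C),\qu(C)\in\{0,\ldots,T\}$, which are zero in the initial
configuration $\Cinit$. Every step increments the first counter, and exactly
the oracle steps increment the second. Configurations are encoded by
$\sigma=O(S+\log T)$ bits, where $\sigma\ge\log T$.

A pair $(A,B)$ is a \emph{purported step} on input $x$ if $B$ follows from
$A$ by an ordinary transition of $M$ on $x$, or by an oracle transition with
some answer $a$ of the prescribed length. In the second case the step is
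\emph{wrong} if $a\ne\cO(u)$, where $u$ is the query in $A$. All other
purported steps are \emph{correct}. A \emph{purported execution} is a path
of purported steps starting at $\Cinit$.

\begin{definition}[Robustness]
A claim $(x,t,C)$ is \emph{true} if some path of $t$ correct steps on $x$
leads from $\Cinit$ to $C$. A false claim is \emph{$\eps$-robust} if every
$t$-step purported execution on $x$ that ends at $C$ has at least $\eps q$
wrong steps, where $q$ is its number of oracle steps.

Similarly, an input $x$ that $M^{\cO}$ does not accept is
\emph{$\eps$-robust} if the same bound holds for every accepting $T$-step
purported execution on $x$.
\end{definition}

\begin{definition}[Privately verifiable $\IVC$]\label{def:ivc}
Such a scheme consists of algorithms
\begin{align*}
\IVC.\Gen(1^\lambda,n,T,\eps)&\to(\crs,\td),\\
\IVC.\Update^{\cO}(\crs,x,t,C_t,\pi_t,w_{t+1})&\to(C_{t+1},\pi_{t+1}),\\
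\IVC.\cV^{\cO}(\crs,\td,x,t,C,\pi)&\to0/1,
\end{align*}
where $C_0=\Cinit$, $\pi_0=\bot$, and $w_{t+1}$ is the non-deterministic
choice for the next step. For every polynomial-size $\mathcal A^{\cO}$ that
is given $\crs$, each of the following events must have probability
negligible in $\lambda$.
\begin{description}
\item[Failure of adaptive completeness.] $\mathcal A$ outputs
$x\in\{0,1\}^n$ and the choices for an execution of at most $T$ steps, and
the verifier rejects one of the honestly computed tuples $(x,t,C_t,\pi_t)$.
\item[Failure of adaptive soundness.] $\mathcal A$ outputs a false
$\eps$-robust claim $(x,t,C)$, with $|x|=n$ and $0\le t\le T$, and a proof
that the verifier accepts.
\end{description}
\end{definition}

A \emph{privately verifiable $\SNARG$} is defined in the same way, except
that the prover produces a single proof, for the claim that $M^{\cO}$
accepts $x$. Completeness is required for adaptively chosen accepting
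executions, and soundness for adaptively chosen $\eps$-robust inputs that
are not accepted.

\section{Privately Verifiable $\IVC$ for Robust Computations}\label{sec:ivc}

\begin{theorem}\label{thm:ivc}
Let $M$ be as in Section~\ref{sec:model}, let $\eps\in(0,1]$, and assume
that $\LWE$ is sub-exponentially hard given $\cO$. Then $M^{\cO}$ has a
scheme satisfying Definition~\ref{def:ivc}. The time of setup and the
lengths of $\crs$, $\td$, and $\pi_t$ are $\poly(\lambda,S,\log T,1/\eps)$.
Updates and verification take time $n\cdot\poly(\lambda,S,\log T,1/\eps)$,
and verification makes $O(\lambda/\eps)$ oracle queries.
\end{theorem}

Decreasing $\eps$ only enlarges the set of robust claims, so at the cost of
a factor of two we assume that $1/\eps$ is an integer. Let $\eta$ be a
security exponent for both primitives of Theorem~\ref{thm:tools}, and set
\[
h=\lceil\log T\rceil,\qquad r=4\lambda/\eps,\qquad
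L=\lambda+\sigma+\log(1/\eps),\qquad \kappa=\lceil L^{2/\eta}\rceil.
\]
Let $k$ be the least power of two with $k\ge2h$. Then $h\le\sigma\le\kappa$,
and $n,T,r,\kappa$ are all $2^{O(L)}$. For large $\lambda$, the primitives
are secure against circuits of size $2^{O(L)}$, with error
$\delta\le2^{-L^2}$. In particular, $2^{O(L)}\delta$ is negligible in
$\lambda$.

\subsection{The Construction}

\paragraph{Segments and their children.}
The \emph{weight} of a pair of configurations is
\[
\wt(A,B)=\bigl(\tm(B)-\tm(A)\bigr)+T\cdot\bigl(\qu(B)-\qu(A)\bigr).
\]
It is additive: $\wt(A,B)=\wt(A,D)+\wt(D,B)$. A \emph{segment} is a pair
$I=(A,B)$ of positive weight. A configuration $D$ is a \emph{midpoint} of
$I$ if $(A,D)$ and $(D,B)$ are both segments, or if $D=B$. Given a midpoint,
let $\alpha=\wt(A,D)/\wt(A,B)$, and for $i\in[k]$ define
\[
\child_i(I,D)=
\begin{cases}
(A,D)&\text{if } i-1\le(k-1)\alpha,\\
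(D,B)&\text{otherwise.}
\end{cases}
\]
If $D=B$, then $\alpha=1$ and all $k$ children equal $I$. Thus children are
always segments.

\paragraph{Certificates.}
Fix a hash key $\hk$, the value $v=\Hash(\hk,x)$, and batch-argument keys
$\crs_1,\ldots,\crs_h$. A \emph{level-$\ell$ certificate} for a segment
$I=(A,B)$ is a string of a fixed length $m_\ell$, padded if necessary, of
the following form.
\begin{itemize}
\item At level $0$, it is a bit $b$ with an opening. It is \emph{valid} if
it opens $v$ to $b$ at the input-head position of $A$, and $(A,B)$ is a
purported step when that head reads $b$.
\item At level $\ell\ge1$, it is a tuple $(D,y_1,\ldots,y_k,\Pi)$. It is
\emph{valid} if $D$ is a midpoint of $I$ and
$\BARG.\cV(\crs_\ell,\Sigma,\Pi)=1$. Here $\Sigma$ is the batch statement
whose witnesses for index $i$ are the strings $\gamma$ such that
\[
\gamma\text{ is a valid level-$(\ell-1)$ certificate for }\child_i(I,D)
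\quad\text{and}\quad\Hash(\hk,\gamma)=y_i.
\]
\end{itemize}
Validity is checked without trapdoors or oracle queries. The hashes $y_i$
will be needed only for completeness.

This recursion stays small. We have $m_0=\poly(\kappa)$, and by the rate-1
property we can take $m_\ell\le(1+c/\kappa)m_{\ell-1}+\poly(\kappa)$. Since
$h\le\kappa$, every $m_\ell$ is at most $e^c(h+1)\poly(\kappa)$. Hence all
certificates and keys have length $\poly(\kappa)$.

Formally, $\Sigma=(U,z,k,\tau)$, where $U$ is one fixed machine that tests
the displayed condition. The string $z$ lists $\ell$, $\hk$, $v$,
$\crs_1,\ldots,\crs_{\ell-1}$, $I$, $D$, the $y_i$, the numerical parameters
in binary, and the code of $U$. To test validity one level down, $U$ either
checks a level-$0$ certificate, or writes down a batch statement and calls
$\BARG.\cV$ once. It never runs itself. Its running time is thus bounded by
a fixed polynomial in $\kappa$, independent of $\ell$ and of
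$\tau\le2^\kappa$, and we take $\tau$ to be this polynomial.

\paragraph{Merging.}
A \emph{certified segment} is a segment with a valid certificate. Let $P$
and $P'$ be certified segments $(A,D)$ and $(D,B)$ of level $\ell-1$. The
procedure $\Merge_\ell(P,P')$ takes the certificate of $\child_i((A,B),D)$
as the $i$th witness, hashes it to obtain $y_i$, and runs $\BARG.\cP$ under
$\crs_\ell$. By completeness of the batch argument, the result is a
certified segment $(A,B)$ of level $\ell$. With a single argument,
$\Merge_\ell(P)$ does the same with $B=D$, and so raises $P$ by one level.

\paragraph{The scheme.}
We run $r$ copies of the above, with a common hash key.
\begin{itemize}
\item $\IVC.\Gen$: Sample $\hk\gets\HT.\Gen(1^\kappa)$. Independently for
each copy and each $\ell\in[h]$, sample
\[
i_\ell\gets[k],\qquad
(\crs_\ell,\td_\ell)\gets\BARG.\Gen(1^\kappa,1^{m_{\ell-1}},1^k,i_\ell).
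\]
Publish the numerical parameters, $\hk$, and all the $\crs_\ell$. The
private key consists of all the pairs $(i_\ell,\td_\ell)$.

\item $\IVC.\Update$: For each copy, the proof holds a level-$h$ certificate
and buffers $P_1,\ldots,P_h$, all initially empty. At time $t<T$, compute
$C_{t+1}$ from $C_t$ and $w_{t+1}$, querying $\cO$ if the step requires it.
Write $t=\sum_{\ell=1}^h b_\ell2^{\ell-1}$ in binary. In each copy:
\begin{enumerate}
\item Let $P$ be the segment $(C_t,C_{t+1})$ with its level-$0$ certificate.
\item For $\ell=1,\ldots,h$: if $b_\ell=0$, set $P_\ell\gets P$ and then
$P\gets\Merge_\ell(P)$; if $b_\ell=1$, set $P\gets\Merge_\ell(P_\ell,P)$.
\item Place the certificate of $P$ and the buffers in $\pi_{t+1}$.
\end{enumerate}

\item $\IVC.\cV$: Check that $|x|=n$ and that $C$ is a configuration with
$\tm(C)=t$. If $t=0$, accept exactly when $C=\Cinit$. Otherwise compute $v$,
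and accept if the following \emph{descent} accepts in every copy. The
buffers are ignored.
\begin{enumerate}
\item Let $I_h=(\Cinit,C)$, and let $\gamma_h$ be the copy's level-$h$
certificate.
\item For $\ell=h,\ldots,1$: reject unless $\gamma_\ell$ is valid for
$I_\ell$. With $D$, $\Sigma$, and $\Pi$ denoting its midpoint, statement,
and proof, set
\[
I_{\ell-1}=\child_{i_\ell}(I_\ell,D),\qquad
\gamma_{\ell-1}=\BARG.\Extract(\td_\ell,\Sigma,\Pi).
\]
\item Reject unless $\gamma_0$ is valid for $I_0$. If $I_0$ is an oracle
step with query $u$ and answer $a$, reject unless $a=\cO(u)$. Accept if no
check has failed.
\end{enumerate}
\end{itemize}

\subsection{Analysis}

\paragraph{Completeness.}
Let $t_\ell=2^\ell\lfloor t/2^\ell\rfloor$. We show, by induction on $t$ and
then on $\ell$, that after iteration $\ell$ of the update at time $t$, the
variable $P$ is a level-$\ell$ certified segment $(C_{t_\ell},C_{t+1})$.
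This holds for $\ell=0$. If $b_\ell=0$, it follows from $t_\ell=t_{\ell-1}$.
If $b_\ell=1$, the buffer $P_\ell$ was last written at time
$t_{\ell-1}-1=t_\ell+2^{\ell-1}-1$. It therefore holds the level-$(\ell-1)$
certified segment $(C_{t_\ell},C_{t_{\ell-1}})$, and merging gives the
assertion. Since $t_h=0$, the output certificate is valid for
$(\Cinit,C_{t+1})$.

Now suppose a descent has reached a certified segment $(I_\ell,\gamma_\ell)$
that the honest prover computed, as is the case for $\ell=h$. Unless
extraction fails, $\gamma_{\ell-1}$ has length $m_{\ell-1}$ and hash
$y_{i_\ell}$. Unless we have found a collision, it is then the certificate
that the prover used for $I_{\ell-1}$. Each of these two failures has
probability at most $\delta$, since a circuit of size $2^{O(L)}$ can run the
experiment given the key under attack, sampling the other keys itself. Take
a union bound over all copies, levels, and times. Except with the negligible
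probability $2rhT\delta$, every descent passes only through valid
certificates and ends at a step of the honest execution. That step is
correct, so the verifier accepts.

\paragraph{Adaptive soundness.}
For an input $x$, consider the complete directed graph on configurations. An
edge costs $0$ if it is a correct step on $x$, costs $1$ if it is a wrong
step, and costs $T$ otherwise. Let $d_x(A,B)\in\{0,\ldots,T\}$ be the least
cost of a path from $A$ to $B$. Define the \emph{density} of a segment $I$
by
\[
\rho_x(I)=\frac{T\cdot d_x(I)}{\wt(I)}\in[0,T^2].
\]
There are at most $2^\sigma$ configurations. A shortest-path algorithm
therefore computes $\rho_x(I)$ from $(x,I)$ in size $2^{O(L)}$, given $\cO$.

\begin{claim}\label{clm:density}
The density has the following properties.
\begin{enumerate}
\item[(a)] If $(x,t,C)$ is false and $\eps$-robust, with $t=\tm(C)\ge1$,
then $\rho_x(\Cinit,C)\ge\eps/2$.
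\item[(b)] A correct step has density $0$, and a wrong step has density at
most $1$.
\item[(c)] For every segment $I$ and every midpoint $D$ of $I$,
\[
\frac1k\sum_{i=1}^k\rho_x(\child_i(I,D))\ge\Bigl(1-\frac1k\Bigr)\rho_x(I).
\]
\end{enumerate}
\end{claim}

\begin{proof}
(a) Let $q=\qu(C)\le T$ and $d=d_x(\Cinit,C)$. We show that
$d\ge\max\{1,\eps q\}$. This is clear if $d=T$. Otherwise a cheapest path is
a purported execution with $d$ wrong steps. By the counters, it has $t$
steps, of which $q$ are oracle steps. So $d\ge1$ because the claim is false,
and $d\ge\eps q$ because it is robust. Hence $d\ge\eps(q+1)/2$, while
$\wt(\Cinit,C)=t+Tq\le T(q+1)$.

(b) A correct step has distance $0$. A wrong step has distance at most $1$
and weight $T+1$.

(c) Let $I=(A,B)$. If $D=B$, all children equal $I$. Otherwise, $(A,D)$
occurs $\lfloor(k-1)\alpha\rfloor+1\ge(k-1)\alpha$ times among the children,
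and $(D,B)$ occurs $k-1-\lfloor(k-1)\alpha\rfloor\ge(k-1)(1-\alpha)$ times.
By the triangle inequality, the densities of the children sum to at least
\[
(k-1)\bigl(\alpha\rho_x(A,D)+(1-\alpha)\rho_x(D,B)\bigr)
=(k-1)\,T\,\frac{d_x(A,D)+d_x(D,B)}{\wt(I)}
\ge(k-1)\rho_x(I).\qedhere
\]
\end{proof}

Fix a polynomial-size $\mathcal A^{\cO}$, and let $(x,t,C,\pi)$ be its
output. No false claim with $t=0$ is accepted. For $s\in\{0,\ldots,r\}$, let
$E_s$ be the event that the verifier's initial checks pass, $t\ge1$,
$\rho_x(\Cinit,C)\ge\eps/2$, and the first $s$ descents accept. By
Claim~\ref{clm:density}(a), the soundness error is at most $\Pr[E_r]$.

Fix $s\in[r]$, and consider the descent in copy $s$. Let $G_\ell$ be the
event that $E_{s-1}$ occurs and $\gamma_h,\ldots,\gamma_\ell$ are all valid.
Let $Z_\ell=\rho_x(I_\ell)$ when $G_\ell$ occurs, and $Z_\ell=0$ otherwise.

\begin{claim}\label{clm:level}
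For every $\ell\in[h]$, we have
$\E[Z_{\ell-1}]\ge(1-1/k)\E[Z_\ell]-2T^2\delta$.
\end{claim}

\begin{proof}
For $i\in[k]$, let $Y_i=\rho_x(\child_i(I_\ell,D))$ when $G_\ell$ occurs,
where $D$ is the midpoint in $\gamma_\ell$. Let $Y_i=0$ otherwise.

A circuit of size $2^{O(L)}$ can sample $Y_i$ given the key $\crs_\ell$ of
copy $s$, without knowing $i_\ell$ or $\td_\ell$. It generates all other
keys with their indices and trapdoors, runs $\mathcal A$, and tests
$E_{s-1}$. It then follows descent $s$ as far as $\gamma_\ell$, which uses
only the private keys of higher levels. Finally, it checks that
$\gamma_\ell$ is valid and computes the density.

By index hiding, for every threshold $\theta$, the probability
$\Pr[Y_i>\theta\mid i_\ell=j]$ varies by at most $\delta$ as $j$ ranges over
$[k]$. Integrating over $\theta\in[0,T^2]$ gives
$\E[Y_i\mid i_\ell=i]\ge\E[Y_i]-T^2\delta$. Hence, by
Claim~\ref{clm:density}(c),
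\[
\E[Y_{i_\ell}]=\frac1k\sum_{i=1}^k\E[Y_i\mid i_\ell=i]
\ge\E\Bigl[\frac1k\sum_{i=1}^kY_i\Bigr]-T^2\delta
\ge\Bigl(1-\frac1k\Bigr)\E[Z_\ell]-T^2\delta.
\]

Now $Z_{\ell-1}=Y_{i_\ell}$ unless $G_\ell$ occurs and $\gamma_{\ell-1}$ is
invalid. This has probability at most $\delta$, by the somewhere argument of
knowledge property applied to the same circuit, made to output the statement
and proof of $\gamma_\ell$. Both variables lie in $[0,T^2]$, so
$\E[Z_{\ell-1}]\ge\E[Y_{i_\ell}]-T^2\delta$.
\end{proof}

At the root, $\E[Z_h]\ge(\eps/2)\Pr[G_h]$ by the definition of $E_{s-1}$.
Apply Claim~\ref{clm:level} at each level. Since
$(1-1/k)^h\ge1-h/k\ge1/2$, we get
\begin{equation}\label{eq:lower}
\E[Z_0]\ge\frac\eps4\Pr[G_h]-2hT^2\delta.
\end{equation}

At the leaf, suppose that $G_0$ occurs. Then $I_0$ is a purported step on
$x$, unless $\gamma_0$ opens $v$ to a bit that disagrees with $x$. Together
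with the honest opening, such a $\gamma_0$ breaks binding, so this exception
has probability at most $\delta$. Outside it, Claim~\ref{clm:density}(b)
shows that $Z_0\le1$, and that $Z_0>0$ only if $I_0$ is wrong. In that case
$G_h$ occurs and descent $s$ rejects. Since $E_s\subseteq G_h$, it follows
that
\begin{equation}\label{eq:upper}
\E[Z_0]\le\Pr[G_h]-\Pr[E_s]+T^2\delta.
\end{equation}

Combining \eqref{eq:lower} and \eqref{eq:upper} with
$G_h\subseteq E_{s-1}$ yields
\[
\Pr[E_s]\le\Bigl(1-\frac\eps4\Bigr)\Pr[E_{s-1}]+(2h+1)T^2\delta.
\]
This holds for every $s\in[r]$, and $r=4\lambda/\eps$. Therefore
\[
\Pr[E_r]\le e^{-\lambda}+r(2h+1)T^2\delta,
\]
which is negligible in $\lambda$.

\paragraph{Efficiency.}
The keys and the proof consist of $O(rh)$ strings of length $\poly(\kappa)$,
and setup takes time $rh\cdot\poly(\kappa)$. An update hashes $x$, opens one
bit, and performs $rh$ merges. The verifier hashes $x$ and performs $r$
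descents, each with at most one oracle query. Both take time
$(n+r)\poly(\kappa)$. Since $\kappa=\poly(\lambda,S,\log T,\log(1/\eps))$
and $r=O(\lambda/\eps)$, this completes the proof of
Theorem~\ref{thm:ivc}.\qed

\section{Privately Verifiable $\SNARG$s for Robust Computations}
\label{sec:snarg}

\begin{corollary}\label{cor:snarg}
Under the hypotheses of Theorem~\ref{thm:ivc}, $M^{\cO}$ has a privately
verifiable $\SNARG$ that is adaptively complete, and adaptively sound for
$\eps$-robust inputs. Its setup, keys, proofs, and verifier obey the bounds
of that theorem, and its prover runs in time $\poly(\lambda,T,1/\eps)$.
\end{corollary}

\begin{proof}
Setup is $\IVC.\Gen$. The prover performs $T$ updates along an accepting
execution and sends $(C_T,\pi_T)$. Given $(C,\pi)$, the verifier checks that
$C$ is accepting and runs $\IVC.\cV$ on the claim $(x,T,C)$ and the proof
$\pi$. Completeness and efficiency follow from Theorem~\ref{thm:ivc}, using
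$n,S\le T$.

For soundness, let $x$ be an $\eps$-robust input that is not accepted, and
let $C$ be accepting. Then $(x,T,C)$ is false. It is also $\eps$-robust,
because every purported execution ending at $C$ is accepting. A successful
attack on the $\SNARG$ is thus a successful attack on the $\IVC$ scheme.
\end{proof}

Theorem~\ref{thm:ivc} and Corollary~\ref{cor:snarg} together give
Theorem~\ref{thm:informal}.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\end{document}
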